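\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\eb}{\varepsilon_{\mathrm{bias}}}

\title{The Exact Height of the Bias Barrier in\\ Concave Multi-Objective Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy-gradient methods for a concave utility $f(J_1^\pi,\dots,J_M^\pi)$ usually evaluate $\nabla f$ at an empirical average of returns, which biases the update. Ganesh and Aggarwal (2026) showed that vanilla Natural Policy Gradient (NPG) still needs only $\widetilde{\cO}(\epsilon^{-2})$ samples if the Hessian of $f$ is Lipschitz. When only the gradient is Lipschitz, they attribute a cost of $\epsilon^{-4}$ to the bias and avoid it by multi-level Monte Carlo (MLMC). They give no lower bound, so it was open whether the bias costs anything.

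We determine this cost up to constants. For utilities with a Lipschitz gradient, optimally tuned vanilla NPG needs $\Theta(\epsilon^{-5/2})$ trajectories in the worst case. For utilities of H\"older smoothness $q\in[2,3)$, it needs $\Theta(\epsilon^{-1-3/q})$. The barrier therefore exists, but lies well below $\epsilon^{-4}$, and a Lipschitz Hessian is exactly the H\"older threshold at which it disappears. The lower bound holds for all step sizes and batch sizes, with two objectives, one policy parameter and zero approximation error.
\end{abstract}

\section{Introduction}

An agent with $M$ reward signals has a vector $\J^\pi$ of expected returns, and a concave utility $f(\J^\pi)$ specifies how to balance them. Fair resource allocation is a typical use. The gradient of this objective combines $M$ ordinary policy gradients with weights $\nabla f(\J^\pi)$. The simplest implementation uses the \emph{plug-in weights} $\nabla f(\widehat\J)$, where $\widehat\J$ averages $B$ sampled returns. If $\nabla f$ is merely Lipschitz, their bias can be of order $B^{-1/2}$.

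Bai et al.\ \cite{bai} proved an $\widetilde\cO(\epsilon^{-4})$ sample bound for policy gradient with plug-in weights. Ganesh and Aggarwal \cite{ga} reached $\widetilde\cO(\epsilon^{-2})$ in two ways. Their Theorem 1 replaces the weights by an MLMC estimator. Their Theorem 2 keeps the plug-in weights and assumes a Lipschitz Hessian. They describe the $\epsilon^{-4}$ cost of plug-in methods as intrinsic, but the evidence is an upper bound on the bias. Such a bound does not show that the bias ever impedes optimization. This leaves the following question.
\[
\fbox{\begin{minipage}{0.9\linewidth}\centering
How many trajectories does NPG with plug-in weights really need, and how much smoothness of $f$ does it require to reach the rate $\epsilon^{-2}$?
\end{minipage}}
\]
We answer both parts with matching upper and lower bounds.

\paragraph{Technical overview and novelty.}
Let $\nabla f$ be Lipschitz and put $h=B^{-1/2}$. The mean plug-in weight is the exact gradient of a smoothed utility that lies within $\cO(h^2)$ of $f$. Along a path of policies on which the weighted return has curvature $\kappa$, this error in values costs about $h\sqrt\kappa$ in slope. We show that $\kappa=\cO(\sqrt\epsilon)$ at a policy with optimality gap $\epsilon$. The true slope there is at least of order $\epsilon$. Progress therefore continues as long as $h\epsilon^{1/4}\lesssim\epsilon$, that is, $B\gtrsim\epsilon^{-3/2}$.

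Our example attains this balance. Its return vector passes the optimum at distance $\sqrt\epsilon$ with speed $\epsilon^{1/4}$, almost along a level curve of $f$, and crosses a line on which the Hessian jumps. Just before the crossing, the bias reverses the mean update. The main work is to realize this curve by a policy class with a smooth score, non-degenerate Fisher information and zero transferred approximation error.

\subsection{Main Contributions}
\begin{itemize}
\item \textbf{A lower bound for every tuning.} For smoothness $q\in[2,3)$, vanilla NPG needs $\Omega(\epsilon^{-1-3/q})$ trajectories. Hence Theorem 2 of \cite{ga} does not extend to any weaker H\"older condition on the Hessian.
\item \textbf{A matching upper bound.} The same algorithm succeeds with $\cO(\epsilon^{-1-3/q})$ trajectories. For $q=2$, weights with bias $B^{-1/2}$ give optimization error $\cO(B^{-2/3})$.
\end{itemize}

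\subsection{Related Works}

\paragraph{Policy gradient methods for concave utilities.}
The closest work is \cite{ga}, whose algorithm we study. Reducing the bias to $\epsilon$ in its constant-step analysis gives $\widetilde\cO(\epsilon^{-3})$ for Lipschitz gradients. This is the best earlier bound for the algorithm that we know of. In bilinear MDPs, Lin et al.\ \cite{lin} obtain $\widetilde\cO(\epsilon^{-4})$ on-policy and $\widetilde\cO(\epsilon^{-2})$ with data reuse, by model-based methods. These results are all upper bounds. Our Kullback--Leibler potential and the transferred error come from \cite{aklm,liu}.

\paragraph{Lower bounds for stochastic gradients.}
Hu et al.\ \cite{hu} and Shyam and Bullins \cite{sb} prove lower bounds for abstract biased oracles. Paczolay et al.\ \cite{pac} prove lower bounds for finding stationary points in a black-box model of policy optimization. In our setting the bias cannot be chosen freely. It must arise from averaging sampled returns in an actual MDP with a concave utility.

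\paragraph{Optimization with inexact information.}
That a gradient taken at a shifted point is an approximate supergradient with quadratic error appears in \cite{dgn}. Converting errors in values into square-root errors in gradients is a known device for weakly convex functions \cite{dd}. For $q>2$ we iterate Richardson extrapolation over dyadic scales, as in the classical Marchaud inequality. The new ingredients are the $\sqrt\epsilon$ curvature bound in this context and the example that attains it.

\section{Problem Setting}

Consider an MDP with discount $\gamma\in(0,1)$, initial distribution $\rho$ and vector reward $r:\mathcal S\times\mathcal A\to[0,1]^M$. We take $\mathcal S$ and $\mathcal A$ countable to avoid measurability questions; no bound depends on their sizes. The return $\J^\pi=\E_\pi\sum_t\gamma^tr(s_t,a_t)$ lies in the cube $\mathcal C=[0,\frac1{1-\gamma}]^M$. Let $\mathbf A^\pi(s,a)$ be the vector of advantage functions.

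Fix a policy $\pi^*$ that maximizes $f(\J^\pi)$ over all stationary policies. Write $\J^*$ for its return and $\nu^*$ for its normalized discounted state-action distribution. For policies $\pi_\theta$, $\theta\in\R^d$, put
\[
\J(\theta)=\J^{\pi_\theta},\qquad \Delta(\theta)=f(\J^*)-f(\J(\theta)),\qquad w(\theta)=\nabla f(\J(\theta)).
\]

\begin{assumption}[Concavity]\label{a1}
$f:\R^M\to\R$ is concave and differentiable, and $\|\nabla f(0)\|\le L$.
\end{assumption}

\begin{assumption}[Smoothness of order $q$]\label{a2}
If $q=2$, $\nabla f$ is $L$-Lipschitz on $\mathcal C$. If $2<q\le3$, $\nabla f$ is $L$-Lipschitz on $\R^M$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|^{q-2}$ for all $x,y$.
\end{assumption}

The case $q=2$ is the basic assumption of \cite{ga}. The case $q=3$ is their second-order smoothness, stated on all of $\R^M$.

\paragraph{Natural policy gradient.}
Let $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$, and let $D\J$ be the Jacobian of $\J$. The Fisher matrix and the NPG direction are
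\[
F(\theta)=\E_{\pi_\theta}\sum_{t\ge0}\gamma^t\psi_\theta(s_t,a_t)\psi_\theta(s_t,a_t)^\top,\qquad
\omega^*_\theta=F(\theta)^{-1}D\J(\theta)^\top w(\theta)=-F(\theta)^{-1}\nabla\Delta(\theta).
\]
We omit the customary factor $1-\gamma$ in $F$, to match the estimator in Algorithm 1 of \cite{ga}.

\section{Algorithm}

Algorithm~\ref{alg} is the vanilla NPG method of \cite{ga}, with the inner loop started at zero. For $N=1$ it is plain policy gradient.

\begin{algorithm}[h]
\caption{Vanilla NPG with plug-in weights}\label{alg}
\begin{algorithmic}[1]
\For{$k=0,\dots,K-1$} \Comment{all trajectories are fresh, have length $H$ and follow $\pi_{\theta_k}$}
\State Average $\sum_{t<H}\gamma^tr_t$ over $B_1$ trajectories to get $\widehat\J$. Set $\hat w=\nabla f(\widehat\J)$ and $\omega^0=0$.
\For{$n=0,\dots,N-1$}
\State Draw $B_2$ trajectories. Average $\sum_{t<H}\gamma^t\psi_t\psi_t^\top$ over them to get $\widehat F_n$.
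\State Average $\sum_{t<H}\psi_t\sum_{t\le i<H}\gamma^i\hat w^\top r_i$ over them to get $\hat g_n$.
\State $\omega^{n+1}=\omega^n-\beta(\widehat F_n\omega^n-\hat g_n)$
\EndFor
\State $\omega_k=\omega^N$ and $\theta_{k+1}=\theta_k+\alpha\omega_k$
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{tuning} consists of positive integers $K,N,H,B_1,B_2$, any $\alpha>0$, and any $0<\beta\le\beta_0:=(1-\gamma)/G_1^2$. Here $G_1$ bounds the score, so $0\preceq\beta\widehat F_n\preceq I$. A tuning uses $K(B_1+NB_2)$ trajectories. As in \cite{ga}, we measure its error by
\[
\Gap=\frac1K\sum_{k<K}\E\,\Delta(\theta_k).
\]

\section{Main Results}
\subsection{Assumptions}

\begin{assumption}\label{a3}
For all $(s,a)$, the map $\theta\mapsto\psi_\theta(s,a)$ is bounded by $G_1$ and is $G_2$-Lipschitz on $\R^d$.
\end{assumption}

\begin{assumption}\label{a4}
$F(\theta)\succeq\mu I$ for all $\theta\in\R^d$, where $\mu>0$.
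\end{assumption}

Put $\varepsilon_0=\sqrt{2\eb}/(1-\gamma)$ and $\Psi(\theta)=\frac1{1-\gamma}\E_{s\sim\nu^*}\mathrm{KL}(\pi^*(\cdot|s)\,\|\,\pi_\theta(\cdot|s))$.

\begin{assumption}\label{a5}
For some $R>0$ and every $\theta$ with $\Delta(\theta)\le R$,
\[
\tfrac12\,\E_{(s,a)\sim\nu^*}\big(w(\theta)^\top\mathbf A^{\pi_\theta}(s,a)-\psi_\theta(s,a)^\top\omega^*_\theta\big)^2\le\eb .
\]
Moreover $\varepsilon_0\le R/4$, $\Delta(\theta_0)\le R/2$ and $\Psi(\theta_0)\le\Psi_0$.
\end{assumption}

\paragraph{Discussion of assumptions.}
These are Assumptions 3--5 of \cite{ga}. That paper imposes the transferred-error bound on an unspecified parameter set, which we take to be a sublevel set of $\Delta$. A large $R$ recovers all of $\R^d$. Some restriction is needed to make the problem nontrivial, since on all of $\R^d$ the assumptions force every policy to satisfy $\Delta\le\varepsilon_0$. This was observed for one objective in \cite[Corollary 3.6]{fnd}, and Section~\ref{sec:frame} gives a short argument for concave utilities.

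We call $q,M,\gamma,L,G_1,G_2,\mu,R,\Psi_0$ the \emph{problem constants}. Throughout, $c,C>0$ depend only on them and may change from line to line, and $\epsilon$ is sufficiently small.

\subsection{Main Theorems}

\begin{theorem}[Upper bound]\label{t1}
Let Assumptions \ref{a1}--\ref{a5} hold with $q\in[2,3]$. Run Algorithm~\ref{alg} with a sufficiently small constant $\alpha$ and
\[
\beta=\beta_0,\qquad K=B_2=\lceil1/\epsilon\rceil,\qquad B_1=\lceil\epsilon^{-3/q}\rceil,\qquad N=H=\lceil C\log(1/\epsilon)\rceil .
\]
Then $\Gap\le2\varepsilon_0+\cO(\epsilon)$. The number of trajectories is $\cO(\epsilon^{-1-3/q})$ if $q<3$, and $\cO(\epsilon^{-2}\log(1/\epsilon))$ if $q=3$.
\end{theorem}

The rate for $q=3$ is that of \cite{ga} and is included for comparison. The term $2\varepsilon_0$ is a constant multiple of their approximation term.

\begin{theorem}[Lower bound]\label{t2}
For every $q\in[2,3)$ and $\gamma\in(0,1)$ there are problem constants, with $M=2$, for which the following holds. Suppose a tuning achieves $\Gap\le\epsilon$ on every instance that satisfies Assumptions \ref{a1}--\ref{a5} with these constants, $d=1$ and $\eb=0$. Then it uses at least $c\,\epsilon^{-1-3/q}$ trajectories.
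\end{theorem}

\begin{table}[h]
\centering
\caption{Worst-case number of trajectories.}
\begin{tabular}{llll}
\toprule
Weights & Smoothness of $f$ & From the analysis of \cite{ga} & This paper\\
\midrule
Plug-in & Lipschitz gradient & $\widetilde\cO(\epsilon^{-3})$ (stated: $\epsilon^{-4}$) & $\Theta(\epsilon^{-5/2})$\\
Plug-in & $2<q<3$ & not treated & $\Theta(\epsilon^{-1-3/q})$\\
Plug-in & Lipschitz Hessian & $\widetilde\cO(\epsilon^{-2})$ & same rate\\
MLMC & Lipschitz gradient & $\widetilde\cO(\epsilon^{-2})$ & same rate (Remark~\ref{r1})\\
\bottomrule
\end{tabular}
\end{table}

\section{Analysis of Plug-in Natural Policy Gradient}
\subsection{Proof Overview}

For the upper bound, we reduce convergence to an inequality for the mean update in a single direction, and then verify it for plug-in weights. For the lower bound, we use two instances. The first traps any stable, low-noise tuning at a gap of order $B_1^{-q/3}$. The second shows that a successful tuning must be stable and low-noise, and must have $K\ge c/\epsilon$.

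We often use Burkholder's inequality: martingale differences $D_i$ in a Euclidean space satisfy $\|\sum_iD_i\|_{L^\ell}\le C_\ell(\sum_i\|D_i\|_{L^\ell}^2)^{1/2}$ for $\ell\ge2$. We write $h=B_1^{-1/2}$ and $\tau=h^{q/3}$.

\subsection{Convergence Framework}\label{sec:frame}

The log-likelihood of the first $i+1$ steps of a trajectory has gradient $S_i=\sum_{t\le i}\psi_\theta(s_t,a_t)$. It is bounded by $(i+1)G_1$ and is $(i+1)G_2$-Lipschitz. Hence $\J$, $D\J$, $F$ and $\nabla\Delta$ are bounded and Lipschitz. So are $\nabla\Psi=-\E_{\nu^*}\psi_\theta/(1-\gamma)$ and the vector field
\[
v(\theta)=-F(\theta)^{-1}\nabla\Psi(\theta).
\]
If $\Delta(\theta)\le R$, then concavity, the performance difference lemma \cite{kl} and Assumption~\ref{a5} give
\begin{equation}\label{dom}
\Delta\le w^\top(\J^*-\J)=\frac{\E_{\nu^*}[w^\top\mathbf A^{\pi_\theta}]}{1-\gamma}\le\varepsilon_0-\nabla\Psi^\top\omega^*_\theta=\varepsilon_0-v^\top\nabla\Delta .
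\end{equation}
If \eqref{dom} held everywhere, a positive value of $\Delta-\varepsilon_0$ would grow exponentially along $\dot\theta=-v$. This is impossible because $\Delta$ is bounded, which explains the sublevel set in Assumption~\ref{a5}.

\begin{lemma}[General framework]\label{l1}
Use the tuning of Theorem~\ref{t1} with any weights $\hat w$ that, given the past, satisfy:
\begin{enumerate}
\item[(i)] $\E\|\hat w-w(\theta_k)\|^2\le C\epsilon$;
\item[(ii)] $\Pr(\|\hat w-w(\theta_k)\|>z)\le C_z\epsilon^2$ for each fixed $z>0$;
\item[(iii)] $(\E\hat w)^\top D\J(\theta_k)v(\theta_k)\ge\frac58\Delta(\theta_k)-\frac98\varepsilon_0-C\epsilon$ whenever $\Delta(\theta_k)<R$.
\end{enumerate}
Then $\Gap\le2\varepsilon_0+\cO(\epsilon)$.
\end{lemma}

By \eqref{dom}, a bias of order $\epsilon$ implies (iii). The next lemma obtains (iii) for plug-in weights whose bias is much larger.

\begin{lemma}[Alignment of the plug-in direction]\label{l2}
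Let $B_1\ge16$ and $\Delta(\theta)<R$. Put $\xi=\widehat\J-\E\widehat\J$ and $\bar w=\E\nabla f(\J(\theta)+\xi)$, where $\widehat\J$ is sampled at $\theta$. Then
\[
\bar w^\top D\J(\theta)v(\theta)\ge\tfrac58\Delta(\theta)-\tfrac98\varepsilon_0-CB_1^{-q/3}.
\]
\end{lemma}

\begin{remark}\label{r1}
MLMC keeps its rate under Assumption~\ref{a5}, so Theorem~\ref{t2} separates the two estimators on one class of problems. Apply the estimator of \cite{ga} to blocks of $B=\lceil\epsilon^{-1}\log^2(1/\epsilon)\rceil$ trajectories:
\[
\hat w=\nabla f(\widehat\J_B)+\mathbf 1_{\{2^Q\le1/\epsilon\}}2^Q\big(\nabla f(\widehat\J_{2^QB})-\nabla f(\widehat\J_{2^{Q-1}B})\big),\qquad\Pr(Q=j)=2^{-j},\ j\ge1.
\]
Subscripts denote batch sizes. Telescoping gives bias $\cO(\epsilon)$, and hence (iii). The mean squared error is $\cO(\log(1/\epsilon)/B)$, which gives (i). Hoeffding's inequality bounds the probability in (ii) by $Ce^{-c_z\epsilon B}$. The expected cost is $\widetilde\cO(1/\epsilon)$ per iteration.
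\end{remark}

\subsection{Construction of the Hard Instances}

The MDP starts in state $0$ or $1$ with equal probability. After one step it enters an absorbing state, where rewards vanish and all our policies, including $\pi^*$, are uniform. There are 17 actions. In the initial states, the action $\star$ has reward $(\frac12,\frac12)$, and the action $(i_1,i_2,z)\in\{0,1\}^2\times\{0,1,2,3\}$ has reward $(i_1,i_2)$. The policy $\pi^*$ plays $\star$ there, and will be optimal for each utility we use.

\begin{lemma}[Realizing a curve of returns]\label{l3}
Let $x,y:\R\to\R$ satisfy $|x|,|y|,|x'|,|y'|\le1/20$, with $x',y'$ Lipschitz. There is a policy class with
\[
\J(\theta)=(\tfrac12+x(\theta),\tfrac12+y(\theta)),\qquad F\equiv1,\qquad G_1=7,\qquad \Psi(\theta)=\log(2\cosh\theta),
\]
and with $G_2$ depending only on the Lipschitz constants of $x',y'$. Each reward has variance at least $1/9$. The transferred error vanishes at $\theta$ if
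\begin{equation}\label{compat}
w_1(\theta)\,(x'\tanh\theta-x)+w_2(\theta)\,(y'\tanh\theta-y)=0.
\end{equation}
If $y\equiv0$, all of this remains true in the \emph{noisy variant}, where $r_2(s,a)=s$ for $s\in\{0,1\}$.
\end{lemma}

On these instances, we summarize the inner loop by an effective step size $\eta$ and a noise level $b$:
\[
\lambda=1-(1-\beta)^N,\qquad\eta=\alpha\lambda,\qquad b=\frac{\beta}{\lambda B_2}\le1 .
\]

\begin{lemma}[One update]\label{l4}
On the instances of Lemma~\ref{l3}, $\theta_{k+1}=\theta_k+\eta Y_k$ with $Y_k=\hat w^\top\J'(\theta_k)+Z_k$. Given $\theta_k$ and $\hat w$, the variable $Z_k$ is centered and $\|Z_k\|_{L^\ell}\le C_\ell\|\hat w\|\sqrt b$ for every $\ell\ge2$. In the noisy variant, also $\E Z_k^2\ge\hat w_2^2\,b/8$.
\end{lemma}

\subsection{The Trap and the Constraints on the Tuning}

The instances in the next two lemmas satisfy Assumptions \ref{a1}--\ref{a5} with $\eb=0$, $\mu=1$, $G_1=7$, $R=10^{-4}$ and $\Psi_0=3$. Their constants $L$ and $G_2$ depend only on $q\in[2,3)$.

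\begin{lemma}[The trap]\label{l5}
Fix $C_0,P>0$. For every sufficiently large $B_1$ there is an instance with the following property. If $\eta\le C_0$, $\eta b\le B_1^{-q/3}$ and $K\le B_1^P$, then with probability at least $1/2$,
\[
\Delta(\theta_k)\ge cB_1^{-q/3}\qquad\text{for all }k\le K.
\]
\end{lemma}

For $q=2$, the utility in this lemma is $f(\J)=-(J_1-\frac12)^2-(J_2-\frac12)_+^2$ for every $B_1$. On $\{\Delta\le R\}$ the objective is then a negative multiple of $\sinh^2\theta$. It is concave in the policy parameter, so the trap is caused entirely by the estimator.

\begin{lemma}[Constraints on the tuning]\label{l6}
There are a fixed instance and a constant $C_0$ such that every tuning with $B_1\le\epsilon^{-3}$ and $\Gap\le\epsilon$ on this instance satisfies
\[
\eta\le C_0,\qquad K\ge c/\epsilon,\qquad\eta b\le C_0\epsilon,\qquad B_1\ge c\,\epsilon^{-1/2}.
\]
\end{lemma}

\begin{remark}
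Both $\pi^*$ and $\pi_0$ are optimal in these instances, but the tie is inessential. Add a third reward $\mathbf 1\{a=\star\}$ in the initial states, and add $\zeta J_3$ to $f$ with $\zeta>0$. Every optimal policy must then play $\star$, and $\eb=\cO(\zeta^2)$. For a fixed tuning there are finitely many sample paths, so $\Gap$ is continuous in $\zeta$. The lower bound thus persists with arbitrarily small $\eb$.
\end{remark}

\section{Conclusion}

Vanilla NPG for concave utilities of smoothness $q\in[2,3)$ has worst-case complexity $\Theta(\epsilon^{-1-3/q})$. For Lipschitz gradients, MLMC therefore saves a factor of $\epsilon^{-1/2}$ up to logarithms. Without debiasing, the rate $\epsilon^{-2}$ requires $q=3$. The lower bound concerns Algorithm~\ref{alg} with parameters that stay fixed during the run and are shared by all instances. Varying batch sizes and warm-started inner loops remain open.

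\begin{thebibliography}{99}\small
\bibitem{aklm} A. Agarwal, S. Kakade, J. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR} 22, 2021.
\bibitem{alt} E. Altman. \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.
\bibitem{bai} Q. Bai, M. Agarwal and V. Aggarwal. Joint optimization of concave scalarized multi-objective reinforcement learning with policy gradient based algorithm. \emph{JAIR} 74, 2022.
\bibitem{fnd} Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297, 2026.
\bibitem{dd} D. Davis and D. Drusvyatskiy. Graphical convergence of subgradients in nonconvex optimization and learning. \emph{Math. Oper. Res.} 47, 2022.
\bibitem{dgn} O. Devolder, F. Glineur and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.} 146, 2014.
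\bibitem{ga} S. Ganesh and V. Aggarwal. Breaking the bias barrier in concave multi-objective reinforcement learning. arXiv:2603.08518, 2026.
\bibitem{hu} Y. Hu, S. Zhang, X. Chen and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. \emph{NeurIPS}, 2020.
\bibitem{kl} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{lin} M. Q. Lin, A. Magd and S. Vaswani. Provably efficient concave utility reinforcement learning with linear function approximation. arXiv:2611.34678, 2026.
\bibitem{liu} Y. Liu, K. Zhang, T. Ba\c{s}ar and W. Yin. An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. \emph{NeurIPS}, 2020.
\bibitem{pac} G. Paczolay, M. Papini, A. M. Metelli, I. Harmati and M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
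\bibitem{sb} A. Shyam and B. Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{l1}}

\paragraph{The inner loop.}
Condition on $\theta_k$ and $\hat w$, and let $\bar\omega=F^{-1}D\J^\top\hat w$. Then
\[
\omega^{n+1}-\bar\omega=(I-\beta\widehat F_n)(\omega^n-\bar\omega)+\beta(\hat g_n-\widehat F_n\bar\omega).
\]
Truncation at $H$ changes $\J$, $D\J$ and $F$ by $\cO(H\gamma^H)\le\epsilon$. Thus $\E\widehat F_n\succeq\mu I/2$. Also, $\hat g_n-\widehat F_n\bar\omega$ has mean of norm at most $C\epsilon\|\hat w\|$ and $L^4$ norm at most $C\sqrt\epsilon\|\hat w\|$.

For a fixed vector $u$ we have $\|(I-\beta\widehat F_n)u\|^2\le\|u\|^2-\beta u^\top\widehat F_nu\le\|u\|^2$. Hence $\E\|(I-\beta\widehat F_n)u\|^4\le(1-\beta\mu/2)\|u\|^4$. Since $\widehat F_n$ is independent of $\omega^n$, the recursion contracts both in mean and in $L^4$. After $N$ steps,
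\[
\|\E\omega_k-\bar\omega\|\le C\epsilon\|\hat w\|,\qquad\|\omega_k-\bar\omega\|_{L^4}\le C\sqrt\epsilon\,\|\hat w\|.
\]
Let $e_k=\omega_k-\omega^*_{\theta_k}$, and let $\E_k$ condition on the history before iteration $k$. Averaging over $\hat w$ and using (i) and (ii) gives
\begin{equation}\label{inner}
\|\E_k\omega_k-F^{-1}D\J^\top\E_k\hat w\|\le C\epsilon,\qquad\E\|e_k\|^2\le C\epsilon,\qquad\Pr(\|e_k\|>z)\le C_z\epsilon^2 .
\end{equation}

\paragraph{Staying in the sublevel set.}
Write $\Delta_k=\Delta(\theta_k)$. The gradient $\nabla\Delta=-F\omega^*$ is Lipschitz, so for a small constant $\alpha$, Young's inequality gives
\begin{equation}\label{descent}
\Delta_{k+1}\le\Delta_k-\tfrac{\alpha\mu}2\|\omega^*_{\theta_k}\|^2+C\alpha\|e_k\|^2 .
\end{equation}
Summing shows that $\sum_{k<K}\E\|\omega_k\|^2\le C(1+K\epsilon)\le C$.

If $R/2\le\Delta_k\le R$, then \eqref{dom} and $\varepsilon_0\le R/4$ give $\|\omega^*_{\theta_k}\|\ge c$. By \eqref{descent} there is thus a constant $z>0$ such that $\Delta_k\le3R/4$ and $\|e_k\|\le z$ imply $\Delta_{k+1}\le3R/4$. Let $T$ be the first $k$ with $\Delta_k>3R/4$. Then $\Pr(T<K)\le CK\epsilon^2\le C\epsilon$.

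\paragraph{The potential.}
On $\{k<T\}$, the smoothness of $\Psi$, \eqref{inner} and (iii) give
\[
\E_k\Psi(\theta_{k+1})\le\Psi(\theta_k)-\alpha\big(\tfrac58\Delta_k-\tfrac98\varepsilon_0-C\epsilon\big)+C\alpha^2\E_k\|\omega_k\|^2 .
\]
Summing over $k<\min(T,K)$ and using $\Psi\ge0$ yields $K^{-1}\E\sum_{k<\min(T,K)}\Delta_k\le\frac95\varepsilon_0+C\epsilon$. Since $\Delta$ is bounded, the other iterates contribute at most $C\Pr(T<K)\le C\epsilon$. \qed

\section{Proof of Lemma \ref{l2}}

Let $\theta(t)$ solve $\dot\theta=v(\theta)$ with $\theta(0)=\theta$. Write
\[
\J_t=\J(\theta(t)),\qquad\Phi(t)=f(\J_t),\qquad\Delta=\Delta(\theta),\qquad\bar\Delta=\Delta+\varepsilon_0+\tau^2.
\]
Note that $h\le\tau\le1/2$ and $\|\xi\|_{L^4}\le Ch$. By \eqref{dom} and Gr\"onwall's inequality, $\Delta(\theta(t))\le\varepsilon_0+e^{-t}(\Delta-\varepsilon_0)$. So for all $t\ge0$ the gap stays below $R$ and below $\bar\Delta$, and
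\begin{equation}\label{flow}
\Phi'(t)\ge-\varepsilon_0,\qquad\frac{\Phi(\tau)-\Phi(0)}\tau\ge(1-\tau)\Delta-\varepsilon_0 .
\end{equation}
Since $C\tau\sqrt{\bar\Delta}\le\bar\Delta/8+2C^2\tau^2$ and $\tau^2=B_1^{-q/3}$, it suffices to prove
\begin{equation}\label{goal}
\bar w^\top\dot\J_0\ge\tfrac34\Delta-\varepsilon_0-C\tau\sqrt{\bar\Delta}.
\end{equation}
The last term absorbs errors of order $\tau^2$, $\tau h$ and $\tau\Delta$.

\paragraph{Step 1: the optimally weighted return is nearly flat.}
Let $0\le\tilde r\le C$ be any reward, and let $U(t)$ be its return under $\pi_{\theta(t)}$. Then $U'=\sum_i\gamma^i\E[\tilde r_i\,S_i^\top v]$, which is Lipschitz in $t$. Differentiating again and applying Cauchy--Schwarz gives, almost everywhere,
\begin{equation}\label{self}
|U''|\le C\sum_i\gamma^i(i+1)^2\,\E\tilde r_i\le C\sqrt U .
\end{equation}
Let $w^*=\nabla f(\J^*)$. The set of achievable returns is convex \cite{alt}, so $\pi^*$ also maximizes $w^{*\top}\J^\pi$. Take $\tilde r=V^*-Q^*\ge0$, where $V^*,Q^*$ are the optimal value functions of the reward $w^{*\top}r$. Telescoping gives $U(t)=w^{*\top}(\J^*-\J_t)$.

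The convex function $\mathcal B(x)=f(\J^*)+w^{*\top}(x-\J^*)-f(x)$ is nonnegative, and $U(t)+\mathcal B(\J_t)=\Delta(\theta(t))$. Therefore
\begin{equation}\label{flat}
\mathcal B(\J_t)\le\bar\Delta,\qquad|w^{*\top}\ddot\J_t|\le C\sqrt{\bar\Delta}.
\end{equation}

\paragraph{Step 2: the case $q=2$.}
Let $z_m$ be the distance of the $m$-th coordinate of $\J_t$ from $\{0,\frac1{1-\gamma}\}$. Applying \eqref{self} to $r_m$ and $1-r_m$ shows that the $m$-th coordinate of $\ddot\J_t$ is at most $C\sqrt{z_m}$ in absolute value. Moving that coordinate of $\J_t$ by $\pm z$, with $0<z\le z_m$, and using $\mathcal B\ge0$ gives $|\partial_m\mathcal B(\J_t)|\le\bar\Delta/z+Lz$.

It follows that $|\partial_m\mathcal B(\J_t)|\sqrt{z_m}\le C\sqrt{\bar\Delta}$. If $z_m\le\bar\Delta$, this holds because $\nabla\mathcal B$ is bounded on $\mathcal C$. Otherwise take $z=\min(z_m,\sqrt{\bar\Delta})$. Together with \eqref{flat}, we obtain $|\nabla f(\J_t)^\top\ddot\J_t|\le C\sqrt{\bar\Delta}$. For $t\le\tau$ we have $\|\bar w-\nabla f(\J_t)\|\le C(h+\tau)\le C\sqrt{\bar\Delta}$, so
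\[
\bar w^\top(\J_\tau-\J_0)\le\tau\,\bar w^\top\dot\J_0+C\tau^2\sqrt{\bar\Delta}.
\]
The point $X=\J_0+\xi$ is $\widehat\J$ plus the expected return after time $H$, so it lies in $\mathcal C$. Concavity and smoothness give
\[
f(\J_\tau)\le f(X)+\nabla f(X)^\top(\J_\tau-X),\qquad f(\J_0)\ge f(X)+\nabla f(X)^\top(\J_0-X)-\tfrac L2\|\xi\|^2.
\]
Subtracting and taking expectations yields $\Phi(\tau)-\Phi(0)\le\bar w^\top(\J_\tau-\J_0)+Ch^2$. As $h^2=\tau^3$, \eqref{flow} now gives \eqref{goal}.

\paragraph{Step 3: the case $2<q<3$.}
Here $\mathcal B$ is nonnegative and $L$-smooth on $\R^M$, so $\|\nabla f(\J_t)-w^*\|^2\le2L\mathcal B(\J_t)\le2L\bar\Delta$. Define the concave functions $f_j(x)=\E f(x+2^j\xi)$, keeping the law of $\xi$ fixed. Then
\begin{equation}\label{rich}
\|\nabla f_j-\nabla f\|\le C2^jh,\qquad\big|f_j-\tfrac34f-\tfrac14f_{j+1}\big|\le C(2^jh)^q .
\end{equation}
The second bound is Taylor's theorem: the linear terms have mean zero and the quadratic terms cancel.

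Put $\Phi_j(t)=f_j(\J_t)$, $\iota_j=\inf_{t\ge0}\Phi_j'(t)$ and $\tau_j=2^j\tau$. The vector $\nabla f_j(\J_t)$ is within $C(\sqrt{\bar\Delta}+2^jh)$ of $w^*$. Concavity of $f_j$ and \eqref{flat} thus give
\[
\Phi_j(t+\tau_j)-\Phi_j(t)\le\nabla f_j(\J_t)^\top(\J_{t+\tau_j}-\J_t)\le\tau_j\Phi_j'(t)+C\tau_j^2(\sqrt{\bar\Delta}+2^jh).
\]
Applying \eqref{rich} at both endpoints, we get
\begin{equation}\label{rec}
\Phi_j'(t)\ge\frac34\,\frac{\Phi(t+\tau_j)-\Phi(t)}{\tau_j}+\frac{\iota_{j+1}}4-E_j,\qquad E_j=C\Big(\frac{(2^jh)^q}{\tau_j}+\tau_j\sqrt{\bar\Delta}+\tau_j2^jh\Big).
\end{equation}
In particular $\iota_j\ge-\frac34\varepsilon_0+\frac14\iota_{j+1}-E_j$, by \eqref{flow}.

Let $n=\lfloor\log_2(1/\tau)\rfloor\ge1$. Since $2^nh\le1$, we have $\iota_n\ge-C$. Use \eqref{rec} at $j=0$, $t=0$, and then the recursion for $\iota_1,\dots,\iota_{n-1}$. This gives
\[
\bar w^\top\dot\J_0=\Phi_0'(0)\ge\tfrac34(1-\tau)\Delta-\varepsilon_0-C4^{-n}-\sum_{j<n}4^{-j}E_j .
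\]
Here $4^{-n}\le4\tau^2$. Because $q<3$, we have $nh\le C\tau$, and so
\[
\sum_{j<n}4^{-j}E_j\le C\Big(\frac{h^q}\tau\sum_{j\ge0}2^{(q-3)j}+\tau\sqrt{\bar\Delta}+nh\tau\Big)\le C\tau\sqrt{\bar\Delta}.
\]
This proves \eqref{goal}.

\paragraph{Step 4: the case $q=3$.}
As in \cite{ga}, Taylor's theorem gives $\|\bar w-w(\theta)\|\le Ch^2=C\tau^2$. Then \eqref{goal} follows from \eqref{dom}. \qed

\section{Proof of Lemma \ref{l3}}

In either initial state, play $\star$ with probability $p=1/(2\cosh\theta)\le1/2$. Otherwise draw $i_1,i_2,z$ independently. The bits $i_1,i_2$ have means
\[
u_1=\frac12+\frac x{1-p},\qquad u_2=\frac12+\frac y{1-p},
\]
and $z$ has probabilities $(2+\cos(\vartheta+z\pi/2))^2/18$, for an angle $\vartheta(\theta)$ chosen below. This gives the stated $\J$ and $\Psi$. Each reward has variance at least $(1-p)/4-1/400\ge1/9$.

The component $z$ does not affect the rewards and serves to make $F$ constant. Its Fisher information with respect to $\vartheta$ is $\sum_z4\sin^2(\vartheta+z\pi/2)/18=4/9$. Since $p'=-p\tanh\theta$ and $\tanh^2\theta=1-4p^2$,
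\[
F=F_0+\tfrac49(1-p)\vartheta'^2,\qquad F_0=\frac{p(1-4p^2)}{1-p}+(1-p)\sum_{m=1}^2\frac{u_m'^2}{u_m(1-u_m)}.
\]
We have $u_m\in[0.4,0.6]$ and $|u_m'|\le0.2$, so $F_0\le\frac25+\frac13<\frac34$. Set $\vartheta(0)=0$ and $\vartheta'=\frac32\sqrt{(1-F_0)/(1-p)}$. Then $F\equiv1$, and $\vartheta'$ is Lipschitz and at most $2.2$.

The score of $\star$ is $-\tanh\theta$. The score of any other action is a sum of terms from $1-p$, from the two bits and from $z$, bounded by $1$, $1$ and $4.4$ respectively. Each term is Lipschitz. This verifies Assumption~\ref{a3}.

Finally, $\mathbf A^{\pi_\theta}(s,\star)=-(x,y)$ and $\omega^*_\theta=w_1x'+w_2y'$. So the residual in Assumption~\ref{a5} at $\star$ is the left side of \eqref{compat}. In the absorbing state, the advantage and the score both vanish. In the noisy variant, $J_2=1/2$ and the second advantage is zero, so the same formulas hold with $y\equiv0$. \qed

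\section{Proof of Lemma \ref{l4}}

Condition on $\theta_k$ and $\hat w$, and put $g=\hat w^\top\J'(\theta_k)$. Truncation has no effect here, so $\E\widehat F_n=1$ and $\E\hat g_n=g$. Since $0\le\beta\widehat F_n\le1$, we have $\E(1-\beta\widehat F_n)^\ell\le1-\beta$. Therefore
\[
\|\omega^{n+1}\|_{L^\ell}\le(1-\beta/\ell)\|\omega^n\|_{L^\ell}+C\beta\|\hat w\|,
\]
and $\|\omega^n\|_{L^\ell}\le C\ell\|\hat w\|$ for all $n$.

The variables $\zeta_n=(\hat g_n-g)-(\widehat F_n-1)\omega^n$ are martingale differences with $\|\zeta_n\|_{L^\ell}\le C_\ell\|\hat w\|/\sqrt{B_2}$. Solving $\omega^{n+1}=(1-\beta)\omega^n+\beta g+\beta\zeta_n$ gives
\[
\omega^N=\lambda(g+Z_k),\qquad Z_k=\frac\beta\lambda\sum_{n<N}(1-\beta)^{N-1-n}\zeta_n .
\]
The squared coefficients sum to $\frac\beta\lambda\cdot\frac{2-\lambda}{2-\beta}\in[\frac\beta{2\lambda},\frac\beta\lambda]$. Burkholder's inequality gives the upper bound.

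In the noisy variant, each trajectory contributes the term $\hat w_2s\psi$ to $B_2\zeta_n$. The fair bit $s$ is independent of the action, and the other terms do not depend on it. Conditioning on the actions gives $\E\zeta_n^2\ge\hat w_2^2/(4B_2)$, and the lower bound follows. \qed

\section{Proof of Lemma \ref{l5}}

Fix a smooth odd function $\chi$ with $0\le\chi'\le1$ that equals the identity on $[-0.01,0.01]$ and is constant on $[0.02,\infty)$. If $\chi(t)^2\le R$, then $\chi(t)=t$ and $\chi'(t)=1$. For $0<\delta\le0.01$, the function $\chi(\delta\sinh\theta)$ and its derivative are bounded by $1/20$, and its second derivative is bounded uniformly in $\delta$.

\paragraph{Scales.}
For a small constant $\kappa\in(0,1)$, fixed below, set $\delta=\kappa^3\tau$ and $\sigma=\kappa^2h/\tau$. Then
\begin{equation}\label{scales}
h^{q-2}\sigma^2=\kappa\delta,\qquad\sigma h^{q-1}=\kappa^{-4}\delta^2,\qquad\sigma\delta\le h .
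\end{equation}
Because $2\le q<3$, we have $h\le\delta\le\sigma$ for large $B_1$, and $\sigma\to0$. Until $\kappa$ is fixed, the constants $C$ do not depend on it.

\paragraph{The utility.}
Let $f(\frac12+x,\frac12+y)=-x^2-\phi(y)$. If $q=2$, take $\phi(y)=y_+^2$. If $q>2$, take $\phi(y)=h^q\phi_0(y/h)$, where $\phi_0$ is a fixed smooth convex function that vanishes on $(-\infty,0]$ and has slope $1$ on $[1,\infty)$.

In both cases $\phi'$ vanishes on $(-\infty,0]$, is $Ch^{q-2}$-Lipschitz, and satisfies $\phi'(h)\ge h^{q-1}$. For $q>2$,
\[
|\phi''(y)-\phi''(\tilde y)|\le Ch^{q-2}\min(1,|y-\tilde y|/h)\le C|y-\tilde y|^{q-2}.
\]
So Assumptions \ref{a1} and \ref{a2} hold uniformly in $h$. The maximum of $f$ is $0$, and $\pi^*$ attains it.

\paragraph{The curve.}
Fix a smooth odd function $W$ supported in $[-2,2]$, with $W(t)=t$ on $[-1,1]$ and $W\ge0$ on $[0,\infty)$. Define
\[
y(\theta)=\sigma^2W\Big(\frac{1-\theta}\sigma\Big),\qquad
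I(\theta)=\int_1^\theta\frac{\phi'(y(t))\,\big(y(t)\coth t-y'(t)\big)}{\sinh^2t}\,dt .
\]
We have $|y|\le C\sigma^2$, $|y'|\le C\sigma$ and $|y''|\le C$. The integrand vanishes outside $[1-2\sigma,1]$.

Let $\Lambda=\max_\theta\phi'(y(\theta))$. If $q=2$, then $\Lambda\le C\sigma^2=C\kappa\delta$. If $q>2$, then $\Lambda\le h^{q-1}$. In both cases \eqref{scales} gives $\Lambda\le C\delta$ and $\Lambda\sigma^2\le C\kappa\delta^2$. Hence, for small $\kappa$,
\[
|I|\le C\Lambda\sigma^2\le\delta^2/2,\qquad I'^2\le C\Lambda^2\sigma^2\le C\delta^3,\qquad\mathrm{Lip}(I')\le C(h^{q-2}\sigma^2+\Lambda)\le C\delta .
\]
So $\Gamma=\sqrt{\delta^2+I}$ lies in $[\delta/2,2\delta]$, with $|\Gamma'|\le C\sqrt\delta$ and $\mathrm{Lip}(\Gamma')\le C$. It is constant on each side of $[1-2\sigma,1]$. Put
\[
x(\theta)=\chi(\Gamma(\theta)\sinh\theta),\qquad\theta_0=2 .
\]
For large $B_1$, Lemma~\ref{l3} applies to $(x,y)$ with uniformly bounded $G_2$.

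If $\Delta=x^2+\phi(y)\le R$, then $\chi$ acts as the identity, and
\[
2x(x'\tanh\theta-x)=I'\sinh^2\theta\,\tanh\theta=\phi'(y)\,(y-y'\tanh\theta).
\]
Since $w=-(2x,\phi'(y))$, this is \eqref{compat}. Thus $\eb=0$. For $q=2$ we have $I=-y_+^2/\sinh^2\theta$, so $\Delta=\delta^2\sinh^2\theta$ on this set.

\paragraph{The drift.}
On $[1,3]$ we have $x=\delta\sinh\theta$, $y\le0$ and $\Delta=\delta^2\sinh^2\theta\ge\delta^2$. In particular $\Delta(\theta_0)\le R/2$ for large $B_1$. Write $\widehat\J=(\frac12+\hat x,\frac12+\hat y)$. By Lemma~\ref{l4}, at $\theta_k=\theta\in[1,3]$,
\[
\E_kY_k=-\delta^2\sinh2\theta-y'(\theta)\,\E\phi'(\hat y).
\]
On $[3-\delta,3]$ we have $y'=0$, so $\E_kY_k\le-\delta^2$.

On $[1,1+\delta]$ we have $y'=-\sigma$ and $y\ge-h$. The rewards are bounded and have variance at least $1/9$. By the Berry--Esseen theorem, for large $B_1$,
\[
\Pr(\hat y\ge h)\ge\Pr(\hat y-y\ge2h)\ge c_1
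\]
with an absolute constant $c_1>0$. Then \eqref{scales} gives $\E_kY_k\ge(c_1\kappa^{-4}-\sinh4)\delta^2$. Fix $\kappa$ so small that this is at least $\delta^2$. The drift now points inward at both ends of $[1,3]$.

\paragraph{The escape probability.}
On $[1,3]$ we have $\|\hat x\|_{L^\ell}\le C_\ell\delta$. Since $y\le0$, also $\|\phi'(\hat y)\|_{L^\ell}\le C_\ell h^{q-1}\le C_\ell\delta$. Lemma~\ref{l4} and the hypotheses $\eta\le C_0$ and $\eta b\le\tau^2$ give
\[
\|\eta Y_k\|_{L^\ell}\le C_\ell\,\eta\,(\delta^2+\sigma h^{q-1}+\delta\sqrt b)\le C_\ell\sqrt\eta\,\delta^2,
\]
where $C_\ell$ may now depend on $C_0$.

Let $T$ be the first exit time from $[1,3]$, and let $\mathcal M_k=\sum_{i<\min(k,T)}\eta(Y_i-\E_iY_i)$. Suppose that $T\le K$, that $\theta_T<1$, and that no step up to time $T$ exceeds $\delta/2$. Let $j-1$ be the last time before $T$ at which the iterate exceeds $1+\delta$. Then $\theta_j\ge1+\delta/2$, and $\theta_j,\dots,\theta_{T-1}$ lie in $[1,1+\delta]$. Therefore
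\[
|\mathcal M_T-\mathcal M_j|\ge\delta/2+(T-j)\eta\delta^2\ge\sqrt{2(T-j)\eta\delta^3}.
\]
An exit above $3$ gives the same inequality.

For fixed $j<k$, Burkholder's inequality gives $\|\mathcal M_k-\mathcal M_j\|_{L^\ell}\le C_\ell\sqrt{(k-j)\eta}\,\delta^2$. So the last display, with $k$ in place of $T$, has probability at most $C_\ell\delta^{\ell/2}$. A given step from $[1,3]$ exceeds $\delta/2$ with probability at most $C_\ell\delta^\ell$. A union bound yields
\[
\Pr(T\le K)\le C_\ell K^2\delta^{\ell/2}\le C_\ell B_1^{2P-\ell/6}.
\]
For a fixed $\ell>\max(2,12P)$ and large $B_1$, this is at most $1/2$. On $\{T>K\}$, every iterate has gap at least $\delta^2=\kappa^6B_1^{-q/3}$. \qed

\section{Proof of Lemma \ref{l6}}

Use the noisy variant with $x=\chi(\sinh\theta/400)$, $y\equiv0$ and $\theta_0=1$. Let
\[
f(\tfrac12+x,J_2)=-x^2-\varphi(x)+J_2,
\]
where $\varphi(x)=x_+^q$ for $x\le1$ and $\varphi''$ is constant on $[1,\infty)$. Every policy has $J_2=1/2$, so $\pi^*$ is optimal and $\Delta=x^2+\varphi(x)$. On $\{\Delta\le R\}$ we have $x'\tanh\theta=x$, so \eqref{compat} holds. Also $\Delta(\theta_0)\le R/2$.

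Put $\varrho=\min(|\theta|,1)$. Then $c\varrho\le|x|\le C\varrho$ and $\Delta\ge c\varrho^2$. At $\theta$, the update of Lemma~\ref{l4} is
\[
Y=-(2\hat x+\varphi'(\hat x))\,x'+Z,\qquad\hat x=x+\xi,\qquad\|\hat w\|\le C.
\]
The centered variable $\xi$ has $|\xi|\le1$, $\E\xi^2\ge h^2/9$ and $\|\xi\|_{L^4}\le Ch$. H\"older's inequality gives $\E\xi_+=\frac12\E|\xi|\ge ch$, and hence $ch^{q-1}\le\E\varphi'(\xi)\le Ch^{q-1}$. Moreover $\varphi'$ is Lipschitz and $|x'-1/400|\le C\varrho$. Therefore
\begin{equation}\label{mom1}
\E Y\le C\varrho-ch^{q-1},\qquad|\E Y|\le C(\varrho+h^{q-1}),\qquad\|Y\|_{L^4}\le C(\varrho+h+\sqrt b).
\end{equation}
For $|\theta|\le1$ we have $x'\ge1/400$ and $|2\hat x+\varphi'(\hat x)|\ge2|\hat x|$, so
\begin{equation}\label{mom2}
\E Y^2\ge c(\theta^2+h^2+b).
\end{equation}

\paragraph{The step size is bounded.}
By \eqref{mom1}, \eqref{mom2} and the Paley--Zygmund inequality, there is $c_2\in(0,1/2]$ such that $\Pr(|Y|\ge c_2(|\theta|+h))\ge c_2$ whenever $|\theta|\le1$. Suppose that $c_2\eta\ge1+c_2^{-3}$. On that event, $|\theta+\eta Y|\ge c_2^{-3}(|\theta|+h)$.

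Let $n\ge1$ be minimal with $c_2^{-3n}h>1$. Since $h\ge\epsilon^{3/2}$, we have $n=\cO(\log(1/\epsilon))$ and $c_2^n\ge c_2h^{1/3}\ge c_2\sqrt\epsilon$. Every block of $n+1$ consecutive iterates then contains one with $|\theta|\ge1$, with probability at least $c_2^n$. Thus $\Gap\ge c\sqrt\epsilon/\log(1/\epsilon)$ if $K>n$. If $K\le n$, the initial iterate alone gives $\Gap\ge c/n$. Both contradict $\Gap\le\epsilon$, so $\eta\le C$.

\paragraph{The run is long.}
By \eqref{mom1}, $\E|\theta_k-1|\le C\eta k$. So $\E\Delta(\theta_k)\ge c$ for $0\le k\le c/\eta$, and $\epsilon\ge c\min(1,1/(\eta K))$. Hence $1/(\eta K)\le C\epsilon$ and $K\ge c/\epsilon$.

\paragraph{The noise and the bias are small.}
Put $V=\eta(h^2+b)$. We apply Taylor's theorem to two bounded test functions. For $\sin\theta$, \eqref{mom1} gives
\[
\E\sin(\theta+\eta Y)-\sin\theta\le\eta\cos\theta\,\E Y+\tfrac12\eta^2\E Y^2\le\eta\,(C\varrho+CV-ch^{q-1}).
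\]
Next let $0<z\le1$. By \eqref{mom1} and \eqref{mom2}, for all $\theta$,
\[
|\sin z\theta|\le\varrho,\qquad\cos(z\theta)\,\E Y^2\ge c(h^2+b)-C\varrho^2,\qquad\E|Y|^3\le C(\varrho^2+h^2+b).
\]
Since $\eta\le C$, a sufficiently small constant $z$ gives
\begin{align*}
\cos z\theta-\E\cos z(\theta+\eta Y)&\ge z\eta\sin(z\theta)\,\E Y+\tfrac12z^2\eta^2\cos(z\theta)\,\E Y^2-\tfrac16z^3\eta^3\,\E|Y|^3\\
&\ge\eta\,(cV-C\varrho^2-C\varrho h^{q-1}).
\end{align*}
Sum both inequalities along the run and divide by $\eta K$. The left sides telescope to $\cO(1/(\eta K))=\cO(\epsilon)$. The time averages of $\E\varrho^2$ and $\E\varrho$ are at most $C\epsilon$ and $C\sqrt\epsilon$. We obtain
\[
h^{q-1}\le C(\sqrt\epsilon+V),\qquad V\le C(\epsilon+\sqrt\epsilon\,h^{q-1}).
\]
Substituting the first bound into the second gives $V\le C\epsilon$ for small $\epsilon$. Hence $\eta b\le C\epsilon$ and $1/B_1=h^2\le h^{q-1}\le C\sqrt\epsilon$. \qed

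\section{Proof of Theorems \ref{t1} and \ref{t2}}

\subsection{Proof of Theorem \ref{t1}}
Since $B_1\ge1/\epsilon$, the plug-in weights satisfy $\|\hat w-w(\theta_k)\|_{L^4}\le C(h+\gamma^H)\le C\sqrt\epsilon$. This gives conditions (i) and (ii) of Lemma~\ref{l1}. Also $\|\E\hat w-\bar w\|\le C\gamma^H\le C\epsilon$ and $B_1^{-q/3}\le\epsilon$, so Lemma~\ref{l2} gives (iii). The bound on $\Gap$ follows. The number of trajectories is
\[
K(B_1+NB_2)=\cO\big(\epsilon^{-1-3/q}+\epsilon^{-2}\log(1/\epsilon)\big),
\]
and the first term dominates when $q<3$. \qed

\subsection{Proof of Theorem \ref{t2}}
Choose problem constants that cover the instances of Lemmas \ref{l5} and \ref{l6}. We may assume that the tuning uses at most $\epsilon^{-3}$ trajectories, since $1+3/q<3$. Lemma~\ref{l6} then gives $\eta\le C_0$, $\eta b\le C_0\epsilon$, $K\ge c/\epsilon$ and $B_1\ge c\epsilon^{-1/2}$. In particular, $B_1$ is large and $K\le\epsilon^{-3}\le B_1^7$.

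Suppose that $B_1^{-q/3}\ge C_1\epsilon$ for a constant $C_1\ge C_0$. Then Lemma~\ref{l5} applies with $P=7$ and gives an instance with $\Gap\ge cC_1\epsilon/2$. For large $C_1$ this contradicts $\Gap\le\epsilon$. Hence $B_1\ge(C_1\epsilon)^{-3/q}$, and the tuning uses at least $KB_1\ge c\,\epsilon^{-1-3/q}$ trajectories. \qed

\end{document}
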